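# The Branching Rate of Proper Refinement Operators for the $\mathcal{ALC}$ Description Logic over Role-Free TBoxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement operators are a standard means of learning description logic concepts from examples. They are meant to replace the enumeration of all concepts by a structured top-down search. For $\mathcal{ALC}$, every proper and weakly complete operator is known to be infinite. In this paper we determine how fast its refinements must grow in number, for every finite signature with at least one role and every TBox that mentions no role and leaves some concept name non-trivial. There are $\gamma^{n+o(n)}$ inequivalent concepts of length at most $n$, for a constant $\gamma$, and under every such operator $\gamma^{n+o(n)}$ of them are equivalent to direct refinements of $\top$. In the same setting, a learner that sees the ABox only through a reasoner needs $\gamma^{n+o(n)}$ requests in the worst case when a solution of length at most $n$ exists. Enumeration is therefore optimal among such learners, up to subexponential factors. For the empty TBox we determine $\gamma$ asymptotically in the number of concept names. We also show that the branching bound fails for some TBoxes with roles.

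## 1 Introduction

Ontologies are costly to write by hand, and concept learning supports their construction by proposing definitions that fit given examples. A widely used approach comes from Inductive Logic Programming. The learner starts at $\top$, specialises its hypotheses with a refinement operator, and discards a hypothesis, together with all its refinements, when it misses a positive example.

Lehmann and Hitzler [15] developed this approach for $\mathcal{ALC}$. They aim for an operator that is complete and proper, so that every concept can be reached and every step changes the meaning. Such an operator is necessarily infinite [14], and their algorithm generates refinements up to a gradually increasing length. It also removes duplicates that differ only in the order of conjuncts and disjuncts. Their experiments identify the number of reasoner requests as the main cost.

This leaves open how much a better operator or a better search could save. The word "infinite" allows the root to have one child of each length, and it also allows the root to have about as many children as there are concepts. We show that the second alternative is forced.

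Our setting is a finite signature with at least one role, and a TBox that mentions no role and leaves some concept name non-trivial. This includes the empty TBox and concept hierarchies with disjointness axioms. Let $\gamma$ be the exponential growth rate of the number of inequivalent concepts, ordered by length. Our contributions are:

1. a construction showing that the lower neighbours of $\top$ have the full growth rate $\gamma$, so that every proper and weakly complete operator branches at this rate at the root;
2. a proof that, under closed-world semantics, pruning does not reduce this rate at length $n$ with up to $\gamma^{(1-\varepsilon)n}$ positive examples, and an open-world counterpart;
3. a tight worst-case bound of $\gamma^{n+o(n)}$ requests for learners that access the ABox only through a reasoner;
4. the value $\gamma=(1+o(1))\sqrt{k/(2\ln 2-1)}$ for the empty TBox, $k$ concept names and $o(k)$ roles, together with a proof that the duplicate check of [15] attains it asymptotically.

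Section 2 fixes the notation. Section 3 contains the construction, and Section 4 derives its consequences for learning. In Section 5 we evaluate $\gamma$ and show that the restriction on the TBox cannot be dropped. Related work is discussed in Section 6, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Description Logics

We use the standard syntax and semantics of $\mathcal{ALC}$ [3], over finite sets $N_C$ of concept names and $N_R$ of roles. All concepts are in negation normal form, and nested conjunctions and nested disjunctions are flattened. Empty conjunctions are $\top$ and empty disjunctions are $\bot$. We write $\overline C$ for the negation normal form of $\neg C$.

The *length* $|C|$ is measured as in [15]. Each occurrence of a concept name, $\top$, $\bot$, $\neg$, $\sqcap$ or $\sqcup$ counts 1, and each $\exists s$ or $\forall s$ counts 2. We also use the *dual length* $|C|^*=|\overline C|$. It is computed like the length, except that a concept name counts 2 and a negated one counts 1. Note that $|\overline C|^*=|C|$.

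Except in Section 5.2, the TBox $\mathcal T$ satisfies the following assumption.

$(*)$ *There is a role $r\in N_R$, no role occurs in $\mathcal T$, and there is a concept name $A$ with $\bot\sqsubset_{\mathcal T}A\sqsubset_{\mathcal T}\top$.*

Subsumption and equivalence are understood modulo $\mathcal T$. A *class* is an equivalence class of concepts, and its length is that of its shortest member. $N(n)$ is the number of classes of length at most $n$. The notation $f(n)=\gamma^{n+o(n)}$ means $f(n)^{1/n}\to\gamma$.

**Definition 1 (lower neighbour).** *$D$ is a* lower neighbour *(or downward cover) of $C$ if $D\sqsubset_{\mathcal T}C$ and there is no $E$ with $D\sqsubset_{\mathcal T}E\sqsubset_{\mathcal T}C$. The number of classes of length at most $n$ that consist of lower neighbours of $C$ is $\nu_C(n)$. A concept is* unbounded *if it subsumes infinitely many classes.*

### 2.2 Learning with Refinement Operators

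A *learning problem* consists of a knowledge base $\mathcal K$, made up of $\mathcal T$ and an ABox, and of sets of objects called positive and negative examples. ABox assertions may use complex concepts. A concept $C$ *covers* $a$ if $\mathcal K\models C(a)$. It is a *solution* if it covers all positive and no negative examples, and it is *too weak* if it misses a positive example. This is the open-world semantics of [15]. Under the *closed-world* semantics, the examples are elements of a fixed model $\mathcal I$ of $\mathcal T$, and $C$ covers $a$ if $a\in C^{\mathcal I}$.

A *(downward) refinement operator* $\rho$ maps each concept $C$ to a set of concepts subsumed by $C$. A *chain* is a sequence $C_0,C_1,\dots$ with $C_{i+1}\in\rho(C_i)$. A step is *improper* if $C_{i+1}\equiv_{\mathcal T}C_i$.

**Definition 2 (properties of operators).** *An operator $\rho$ is*

- finite *if every $\rho(C)$ is finite;*
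- proper *if it has no improper steps;*
- complete *if, whenever $D\sqsubset_{\mathcal T}C$, some chain leads from $C$ to a concept equivalent to $D$;*
- weakly complete *if this holds for $C=\top$.*

Two concepts are *weakly equal* if they differ only in the order of the arguments of conjunctions and disjunctions.

## 3 Counting Lower Neighbours

Our starting point is the following part of the Property Theorem of [14], stated for the empty TBox and at least one role.

**Theorem 1 (Lehmann and Hitzler).** *No $\mathcal{ALC}$ refinement operator is weakly complete, proper and finite.*

A proper operator cannot reach a lower neighbour through an intermediate concept, so it has to list all lower neighbours. Our main result says how many there are.

**Theorem 2 (Neighbour Theorem).** *Assume $(*)$ and let*
$$\gamma=\sup_{\ell\ge1}N(\ell)^{1/(\ell+10)}.$$
*Then $1<\gamma<\infty$, and each of the following is $\gamma^{n+o(n)}$:*

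1. *the number $N(n)$ of all classes of length at most $n$;*
2. *the number $\nu_C(n)$, for every unbounded concept $C$, in particular for $C=\top$;*
3. *the number of classes of length at most $n$ that are lower neighbours of $\top$ and subsume $G$, for every concept $G$ such that $\overline G$ is unbounded.*

A concept that is not unbounded has only finitely many lower neighbours, so no intermediate growth occurs.

A lower neighbour of $\top$ excludes exactly one finite tree. To prove the theorem, we must therefore convert arbitrary concepts into complete descriptions of trees at almost no cost in length. The usual descriptions state every property twice, under $\exists$ and under $\forall$, and even a factor of two would lose half of the exponent.

We instead use each given concept once, as an upper bound on a set of successors. A checksum then forces all these upper bounds to be attained. The concept that verifies the checksum is very long, but it is written only once and serves arbitrarily many blocks.

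### 3.1 Trees

A *label* is a set $\lambda\subseteq N_C$ that satisfies $\mathcal T$ when read as a truth assignment. Let $\langle\lambda\rangle$ be the conjunction of the names in $\lambda$ and the negations of the other names. By $(*)$ we can fix labels $\lambda_0$ and $\lambda_1$ with $A\notin\lambda_0$ and $A\in\lambda_1$.

*Trees* are defined inductively. If $\lambda$ is a label and $S_s$ is a finite set of trees for each $s\in N_R$, then $(\lambda,(S_s)_{s\in N_R})$ is a tree. A tree without successors has height 0. Since the $S_s$ are sets, there are only finitely many trees of each height.

The set $\mathbb T$ of all trees is the domain of an interpretation in which a tree satisfies the names in its label and has the members of $S_s$ as its $s$-successors. Let $[C]$ be the extension of $C$ in this interpretation. We say that $C$ *defines* $\tau$ if $[C]=\{\tau\}$. The following facts are standard.

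**Lemma 1 (trees).**

1. *$C\sqsubseteq_{\mathcal T}D$ iff $[C]\subseteq[D]$.*
2. *Every tree $\tau$ is defined by a concept $\chi_\tau$.*
3. *$D$ is a lower neighbour of $C$ iff $[D]=[C]\setminus\{\tau\}$ for some $\tau\in[C]$.*
4. *$C$ is unbounded iff $[C]$ is infinite.*

*Proof.* Since $\mathcal T$ mentions no role, $\mathbb T$ is a model of $\mathcal T$. Conversely, let $e$ be an element of any model of $\mathcal T$. Let $\tau_0(e)$ be the tree with the label of $e$ and no successors. Let $\tau_{d+1}(e)$ have the label of $e$, and as $s$-successors the trees $\tau_d(e')$ for the $s$-successors $e'$ of $e$. By induction, $e$ and $\tau_d(e)$ satisfy the same concepts of quantifier depth at most $d$. This proves the first claim.

For $\tau=(\lambda,(S_s)_s)$ put
$$\chi_\tau=\langle\lambda\rangle\sqcap\mathop{\sqcap}_{s\in N_R}\Big(\big(\mathop{\sqcap}_{\sigma\in S_s}\exists s.\chi_\sigma\big)\sqcap\forall s.\bigsqcup_{\sigma\in S_s}\chi_\sigma\Big).$$
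The second claim follows by induction on the height. The last two follow from the first two, because $C\sqcap\overline{\chi_\tau}$ has the extension $[C]\setminus\{\tau\}$. ∎

### 3.2 Designing a Code

We first need a way to address many positions in a tree at constant cost per position. For a finite set $F$ of trees and $b\in\{0,1\}$, let $\lambda_b(F)$ be the tree with label $\lambda_b$, with the set $F$ of $r$-successors, and with no other successors.

At level $h+1$, a word $w$ of length $t$ with $1\le t\le2^{h+1}$ is divided into words $w^0$ and $w^1$ as follows. If $t\le2^h$, then $w^0=w^1=w$. Otherwise $w^0$ consists of the first $2^h$ letters and $w^1$ of the remaining ones.

**Definition 3 (forests and selectors).** *Let $1\le t\le 2^h$. For a word $S=S_1\cdots S_t$ of finite sets of trees and a word $P=P_1\cdots P_t$ of concepts, we define a set of trees $F_h(S)$ and a concept $\mathrm{Sel}_h(P)$ by recursion on $h$. We put $F_0(S)=S_1$ and $\mathrm{Sel}_0(P)=P_1$. For words of length $t\le 2^{h+1}$ we put*
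$$F_{h+1}(S)=\{\lambda_0(F_h(S^0)),\ \lambda_1(F_h(S^1))\},$$
$$\mathrm{Sel}_{h+1}(P)=\begin{cases}\forall r.\mathrm{Sel}_h(P)&\text{if }t\le2^h,\\ (A\sqcup\forall r.\mathrm{Sel}_h(P^0))\sqcap(\neg A\sqcup\forall r.\mathrm{Sel}_h(P^1))&\text{otherwise.}\end{cases}$$

In both cases of the definition, for every finite set $F$ of trees,
$$\lambda_b(F)\in[\mathrm{Sel}_{h+1}(P)]\iff F\subseteq[\mathrm{Sel}_h(P^b)].\tag{1}$$

**Lemma 2 (selectors).** *Let $S$ and $P$ have length $t$, with $1\le t\le2^h$.*

1. *$F_h(S)\subseteq[\mathrm{Sel}_h(P)]$ iff $S_j\subseteq[P_j]$ for all $j$.*
2. *$|\mathrm{Sel}_h(P)|^*\le\sum_j|P_j|^*+10(t-1)+2h$. The term $2h$ can be omitted if $t=2^h$.*

*Proof.* Both claims are proved by induction on $h$. The first follows from (1). For the second, the first case of the definition adds 2 symbols. The second case adds 10 symbols, and its word $P^0$ has length exactly $2^h$, so only $P^1$ can contribute a term $2h$. If $t=2^{h+1}$, then $P^1$ has length $2^h$ as well. ∎

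**Definition 4 (code).** *A* code *is a finite nonempty family $(\beta_i,P_i)_{i\in J}$ of trees $\beta_i$ and concepts $P_i$ such that $\beta_i\in[P_j]$ iff $i=j$.*

Nothing is required of $P_i$ on trees outside the code. This freedom allows codes whose size, relative to their length, is almost that of the set of all classes.

**Lemma 3 (large codes).** *For every $\ell\ge1$ there is a number $u$ such that, for every power of two $q$, there is a code with*
$$|J|\ge\frac{N(\ell)^q}{qu+1}\qquad\text{and}\qquad|P_i|^*\le q(\ell+10)\ \text{ for all }i\in J.$$

*Proof.* Let $\mathcal X$ contain one shortest member of each class of length at most $\ell$. By Lemma 1, there is a finite set $U$ of trees such that the sets
$$V(X)=U\setminus[X]\qquad(X\in\mathcal X)$$
are pairwise distinct. Let $u=|U|$ and $q=2^g$.

The *checksum* of a tuple $\vec X=(X_1,\dots,X_q)\in\mathcal X^q$ is $\sum_j|V(X_j)|$. It lies between $0$ and $qu$. Hence there is a set $J$ of at least $N(\ell)^q/(qu+1)$ tuples with the same checksum. For $\vec X\in J$ put
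$$\beta_{\vec X}=\lambda_0\big(F_g(V(X_1)\cdots V(X_q))\big),\qquad P_{\vec X}=\forall r.\mathrm{Sel}_g(\overline{X_1}\cdots\overline{X_q}).$$
By Lemma 2, $|P_{\vec X}|^*\le q\ell+10(q-1)+2\le q(\ell+10)$.

The same lemma shows that $\beta_{\vec X}\in[P_{\vec Y}]$ iff $V(X_j)\subseteq[\overline{Y_j}]$ for all $j$. Since $V(X_j)\subseteq U$, this says that $V(X_j)\subseteq V(Y_j)$ for all $j$. The checksums of $\vec X$ and $\vec Y$ agree, so these inclusions all hold iff they are all equalities. By the choice of $U$, this happens iff $\vec X=\vec Y$. ∎

### 3.3 Achieving Uniqueness

The concepts of a code do not yet define trees. We now place many of them at the same depth and state once, for all these positions together, that only trees of the code may occur there.

**Lemma 4 (concatenation).** *Let $(\beta_i,P_i)_{i\in J}$ be a code with $|P_i|^*\le p$ for all $i$. There is a constant $c$ with the following property. For every $t\ge1$ and $h=\lceil\log_2t\rceil$, there are $|J|^t$ distinct trees of height greater than $h$, each defined by a concept of dual length at most $t(p+10)+c(h+1)$.*

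*Proof.* The concept $\Lambda_b=\langle\lambda_b\rangle\sqcap\mathop{\sqcap}_{s\ne r}\forall s.\bot$ holds exactly at the trees of the form $\lambda_b(F)$. Put $\mathrm{Full}_0=\exists r.\top$, and $\mathrm{Full}_h=\exists r.A\sqcap\exists r.\neg A$ for $h\ge1$. Define
$$\mathrm{Fr}_0=\bigsqcup_{i\in J}\chi_{\beta_i},\qquad \mathrm{Fr}_{h+1}=(\Lambda_0\sqcup\Lambda_1)\sqcap\mathrm{Full}_h\sqcap\forall r.\mathrm{Fr}_h.$$
Each level adds a bounded number of symbols, so $|\mathrm{Fr}_h|^*=O(h+1)$ for the fixed code.

For any $h$ and any word $w=w_1\cdots w_t$ over $J$ with $1\le t\le2^h$, write
$$F_h(w)=F_h(\{\beta_{w_1}\}\cdots\{\beta_{w_t}\}),\qquad Q_h(w)=\mathrm{Fr}_h\sqcap\mathrm{Sel}_h(P_{w_1}\cdots P_{w_t}).$$
We prove two statements by induction on $h$:

- (a) $[Q_h(w)]=F_h(w)$.
- (b) A tree $\lambda_b(F)$ satisfies $\mathrm{Full}_h\sqcap\forall r.Q_h(w)$ iff $F=F_h(w)$.

For each $h$, statement (a) implies (b). Indeed, by (a) the universal restriction says that $F\subseteq F_h(w)$. If $h=0$, then $F_h(w)$ is a singleton, and $\mathrm{Full}_0$ says that $F$ is nonempty. If $h\ge1$, then $F_h(w)$ consists of one tree in $[A]$ and one in $[\neg A]$, and $\mathrm{Full}_h$ requires both.

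For $h=0$, statement (a) is the defining property of a code. For $h+1$, every tree in $[Q_{h+1}(w)]$ has the form $\lambda_b(F)$. By (1), such a tree satisfies $Q_{h+1}(w)$ iff it satisfies $\mathrm{Full}_h\sqcap\forall r.Q_h(w^b)$. By (b) for $h$, this holds iff $F=F_h(w^b)$. Thus $[Q_{h+1}(w)]=F_{h+1}(w)$, which completes the induction.

Now let $h=\lceil\log_2t\rceil$ and $w\in J^t$. By (b), the concept
$$\alpha_w=\Lambda_0\sqcap\mathrm{Full}_h\sqcap\forall r.Q_h(w)$$
defines the tree $\lambda_0(F_h(w))$, whose height is greater than $h$. Lemma 2 gives $|\alpha_w|^*\le t(p+10)+O(h+1)$. It also shows, for $v\in J^t$, that $F_h(w)\subseteq[\mathrm{Sel}_h(P_{v_1}\cdots P_{v_t})]$ iff $v=w$. So different words give different trees. ∎

The next lemma moves these trees into the extension of an arbitrary unbounded concept. Again, the given description must not be duplicated.

**Lemma 5 (planting).** *Let $B$ be unbounded. There are constants $e,c'$ and an injection $\sigma\mapsto\sigma'$ from the trees of height greater than $e$ into $[B]$ with the following property. If $\alpha$ defines $\sigma$, then some concept of dual length at most $|\alpha|^*+c'$ defines $\sigma'$.*

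*Proof.* Let $d$ be the quantifier depth of $B$. As $[B]$ is infinite, it contains a tree $\tau_0$ of some height $e\ge d$. Choose $\tau_1,\dots,\tau_d$ such that $\tau_{i+1}$ is an $s_{i+1}$-successor of $\tau_i$, and put $s_{d+1}=r$.

Given $\sigma$ of height greater than $e$, let $\sigma_{d+1}=\sigma$. For $i=d,\dots,0$, obtain $\sigma_i$ from $\tau_i$ by adding $\sigma_{i+1}$ to its $s_{i+1}$-successors. Put $\sigma'=\sigma_0$. The added tree has height greater than $e$, so it differs from all successors of $\tau_i$. Hence $\sigma_i$ determines $\sigma_{i+1}$, and the map is injective.

By downward induction on $i\le d$, the trees $\sigma_i$ and $\tau_i$ satisfy the same concepts of depth at most $d-i$. For $i=d$, they have the same label. For $i<d$, the added successor $\sigma_{i+1}$ agrees with the existing successor $\tau_{i+1}$ up to depth $d-i-1$. Thus $\sigma'\in[B]$.

Finally, let $\alpha_{d+1}=\alpha$. For $i=d,\dots,0$ and $s=s_{i+1}$, the concept $\chi_{\tau_i}$ has a conjunct $\forall s.Z$, where $[Z]$ is the set of $s$-successors of $\tau_i$. Obtain $\alpha_i$ by replacing this conjunct with
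$$\exists s.\overline Z\ \sqcap\ \forall s.(Z\sqcup\alpha_{i+1}).$$
This says that there is a further $s$-successor, and that every further $s$-successor equals $\sigma_{i+1}$. So $\alpha_i$ defines $\sigma_i$. The concept $\alpha$ occurs once in $\alpha_0$, and the rest of $\alpha_0$ does not depend on $\sigma$. ∎

*Proof of Theorem 2.* The concepts $\top,\bot,A$ show that $N(1)\ge3$, so $\gamma>1$. A concept of length $\ell$ can be written in prefix notation as a word of length $\ell$ over a fixed finite alphabet, so $\gamma<\infty$. By the definition of $\gamma$,
$$N(n)\le\gamma^{n+10}.\tag{2}$$

For an unbounded concept $B$, let $a_B(n)$ be the number of trees in $[B]$ that are defined by a concept of dual length at most $n$. Fix $\ell$ and a power of two $q$. Take the code of Lemma 3 and put $p=q(\ell+10)$. For all large $t$, Lemmas 4 and 5 give
$$a_B\big(t(p+10)+O(\log t)\big)\ge|J|^t.$$
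Since $a_B$ is nondecreasing, it follows that
$$\liminf_{n\to\infty}a_B(n)^{1/n}\ \ge\ \left(\frac{N(\ell)^q}{qu+1}\right)^{1/(q(\ell+10)+10)}.$$
The number $u$ does not depend on $q$. As $q\to\infty$, the right-hand side therefore tends to $N(\ell)^{1/(\ell+10)}$. Taking the supremum over $\ell$ yields
$$\liminf_{n\to\infty}a_B(n)^{1/n}\ge\gamma.\tag{3}$$

If $\alpha$ defines $\tau$ and $|\alpha|^*\le n$, then $\overline\alpha$ has length at most $n$ and extension $\mathbb T\setminus\{\tau\}$. We apply Lemma 1 to these negations.

- The concept $\top$ is unbounded because there is a role, and $N(n)\ge a_\top(n)$.
- If $\tau\in[C]$, then $C\sqcap\overline\alpha$ is a lower neighbour of $C$, and different trees give different classes. So $\nu_C(n)\ge a_C(n-|C|-1)$.
- If $\tau\in[\overline G]$, then $\overline\alpha$ is a lower neighbour of $\top$ that subsumes $G$. So the third quantity is at least $a_{\overline G}(n)$.

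All three quantities are at most $N(n)$. The theorem follows from (2) and (3). ∎

## 4 Consequences for Learning Algorithms

### 4.1 Branching

We say that $\rho$ has *full branching at $C$* if $\rho(C)$ contains members of $\gamma^{n+o(n)}$ classes of length at most $n$. By (2), no higher rate is possible.

**Corollary 1 (full branching).** *Assume $(*)$.*

1. *Every proper, weakly complete operator has full branching at $\top$.*
2. *Every proper, complete operator has full branching at every unbounded concept.*
3. *If a complete operator has no infinite chain of improper steps, then every class of unbounded concepts has a member at which the operator has full branching.*

*Proof.* Let $C$ be an unbounded concept that has no improper refinement, and let $D$ be a lower neighbour of $C$. Consider a chain from $C$ to a concept equivalent to $D$. Its first step leads to some $C_1$ with $D\sqsubseteq_{\mathcal T}C_1\sqsubset_{\mathcal T}C$, so $C_1\equiv_{\mathcal T}D$. The first two claims now follow from Theorem 2.

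For the third, start at any member of the class and take improper steps as long as possible. This ends at an equivalent concept without improper refinements, and the same argument applies there. ∎

An operator may represent these classes by concepts longer than necessary, but this does not help. Once the root has been expanded far enough for every class of length at most $n$ to be reachable from its children, it has at least $\nu_\top(n)$ children. Up to subexponential factors, this is as many as the trivial operator needs that lists all classes directly below $\top$.

*Remark.* None of our arguments depends on the particular operator of [15]. As printed there, that operator never generates from $\top$ a disjunction directly below a universal restriction, so its proof of weak completeness needs an amendment.

### 4.2 Pruning

A top-down search discards concepts that are too weak. The next result limits what this can save, whether or not the operator is proper.

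**Proposition 1 (limits of pruning).** *Assume $(*)$ and let $\rho$ be weakly complete. For a learning problem, let $s(n)$ be the number of classes of length at most $n$ that are reached from $\top$ by a chain containing no too weak concept.*

1. *Under closed-world semantics with $m$ positive examples, $s(n)\ge\nu_\top(n)-m$. In particular, $s(n)=\gamma^{n+o(n)}$ whenever $m\le\gamma^{(1-\varepsilon)n}$ for a fixed $\varepsilon>0$. Conversely, for every $n$ there is a set of fewer than $N(n)$ positive examples for which $s(n)=1$.*
2. *Under open-world semantics, $s(n)=\gamma^{n+o(n)}$ whenever some concept name $G\not\equiv_{\mathcal T}\top$ covers all positive examples.*

*Proof.* If a concept is not too weak, then neither is any concept on a chain leading to it. By weak completeness, it therefore suffices to count classes that are not too weak.

By Lemma 1, two inequivalent lower neighbours $D,D'$ of $\top$ satisfy $D\sqcup D'\equiv_{\mathcal T}\top$. So each element of a model of $\mathcal T$ lies outside at most one class of lower neighbours of $\top$. This proves the lower bound in the first claim. For the converse, take each class of length at most $n$ other than that of $\top$, and choose a tree outside its extension as a positive example.

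In the second claim, some label omits $G$. Every tree with this label is in $[\overline G]$, so $\overline G$ is unbounded. Every concept that subsumes $G$ covers all positive examples, and the third part of Theorem 2 applies. ∎

Under closed-world semantics, pruning thus lowers the base of the exponential only when the sample is about as large as the hypothesis space. The hypothesis of the second claim says that the positive examples have a known common type, for instance that they are all trains.

### 4.3 Reasoner Requests

One might hope to do better with an adaptive operator, a stronger heuristic, or no operator at all. We therefore consider arbitrary *black-box learners*. Such a learner knows the signature, $\mathcal T$, the examples and $n$. It may use randomness and unlimited computation. It obtains information about the ABox only by requests to a reasoner, namely instance checks, retrievals and subsumption tests, with concepts of any length. It may output a solution of any length.

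Let $R(n)$ be the least number of requests with which some black-box learner finds a solution, with probability at least $1/2$, for every open-world problem over $\mathcal T$ that has one positive example, one negative example and a solution of length at most $n$.

**Theorem 3 (optimality of enumeration).** *Under $(*)$,*
$$\tfrac12\nu_\top(n)-1\ \le\ R(n)\ \le\ 2N(n),$$
*and hence $R(n)=\gamma^{n+o(n)}$. The lower bound already holds for ABoxes that consist of one assertion $D(a)$ with $|D|\le n$.*

*Proof.* For the upper bound, compute from $\mathcal T$ one member of each class of length at most $n$, and test it on both examples.

For the lower bound, let $D$ range over shortest members of the $\nu_\top(n)$ classes of lower neighbours of $\top$ of length at most $n$. Put $\mathcal K_D=\mathcal T\cup\{D(a)\}$, with positive example $a$ and negative example $b$. The interpretation $\mathbb T$ is a model of $\mathcal K_D$ whenever $a$ is placed in $[D]$, wherever $b$ is placed. By Lemma 1:

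- $\mathcal K_D\models C(a)$ iff $C\equiv_{\mathcal T}\top$ or $C\equiv_{\mathcal T}D$;
- $\mathcal K_D\models C(b)$ iff $C\equiv_{\mathcal T}\top$;
- $\mathcal K_D\models C\sqsubseteq C'$ iff $C\sqsubseteq_{\mathcal T}C'$.

So the solutions are exactly the concepts equivalent to $D$. Moreover, every request is answered as for the empty ABox, unless it is an instance check or a retrieval for a concept equivalent to $D$.

Consider a learner that makes at most $R$ requests, and fix its random choices. Run it with the answers for the empty ABox, stopping it if it attempts more than $R$ requests. Its instance checks, retrievals and output involve at most $R+1$ classes. For any $D$ outside these classes, the run on $\mathcal K_D$ is identical and fails. For a uniformly random $D$, the success probability is therefore at most $(R+1)/\nu_\top(n)$. This gives the lower bound, and Theorem 2 gives the asymptotics. ∎

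## 5 Evaluating the Growth Rate

### 5.1 Redundancy Elimination

The upper bound in Theorem 3 removes duplicates up to logical equivalence, which is expensive. The algorithm of [15] removes only weakly equal concepts. We show that for large signatures this is almost as effective. Let $W(n)$ be the number of concepts of length at most $n$ up to weak equality, and let $\omega=\limsup_n W(n)^{1/n}$. Clearly $\gamma\le\omega$.

**Theorem 4 (large signatures).** *Let $\mathcal T=\emptyset$, $|N_C|=k$ and $1\le|N_R|=o(k)$. Put $\kappa=2\ln2-1$. As $k\to\infty$, both $\gamma$ and $\omega$ are*
$$(1+o(1))\sqrt{k/\kappa}\ \approx\ 1.61\sqrt k.$$

*Proof.* For the lower bound on $\gamma$, consider concepts built with $\sqcap$ and $\sqcup$ from $L$ distinct names, each used once. They have length $2L-1$. Two such concepts are equivalent only if they are weakly equal, by the uniqueness of read-once representations (see [11]).

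On a given set of $L$ names there are therefore at least $H_L$ inequivalent ones, where $H_L$ is the number of unordered rooted trees with $L$ labelled leaves and no node with exactly one child. It is known that $(H_L/L!)^{1/L}\to1/\kappa$ [7, Section VII.4]. For $L=\lfloor\sqrt k\rfloor$ we obtain
$$N(2L-1)\ge\binom kL H_L\ge(k-L)^L\frac{H_L}{L!}=\big((1-o(1))\,k/\kappa\big)^L.$$
By (2), $\gamma\ge N(2L-1)^{1/(2L+9)}$. Since $k^{1/L}\to1$, this is at least $(1-o(1))\sqrt{k/\kappa}$.

For the upper bound on $\omega$, fix $0<\varepsilon<\kappa$ and put $z=\sqrt{(\kappa-\varepsilon)/k}$. We identify weakly equal concepts and give each concept $C$ the weight $z^{|C|+1}\le z^2$. The weight of a conjunction or disjunction is then the product of the weights of its arguments.

Let $g_d$ be the total weight of the concepts that are not conjunctions and whose syntax tree has fewer than $d$ levels, counting literals as leaves. Then $g_1=0$. By symmetry, $g_d$ is also the corresponding total for concepts that are not disjunctions. So all concepts with fewer than $d$ levels have total weight at most $2g_d$.

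A concept that is not a conjunction is a literal, $\top$, $\bot$, a quantified concept, or the disjunction of a multiset of at least two non-disjunctions. All multisets of objects with weights $x_i\le z^2$ have total weight
$$\prod_i(1-x_i)^{-1}\le\exp\Big(\sum_ix_i/(1-z^2)\Big).$$
Subtracting the empty multiset and the singletons gives
$$g_{d+1}\le(k+2)z^2+kz^3+4|N_R|z^2g_d+e^{g_d/(1-z^2)}-1-g_d.$$
The right-hand side is increasing in $g_d\ge0$. At $g_d=\ln2$, its limit for $k\to\infty$ is
$$(\kappa-\varepsilon)+1-\ln2=\ln2-\varepsilon.$$
For large $k$, induction thus gives $g_d\le\ln2$ for all $d$. Hence
$$W(n)\,z^{n+1}\le2\ln2,$$
and $\omega\le\sqrt{k/(\kappa-\varepsilon)}$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

Without any duplicate check, the base would be at least $(1+\sqrt2)\sqrt k\approx2.41\sqrt k$. This is because the number of ordered trees with $L$ leaves and no node with exactly one child has growth rate $3+2\sqrt2$ [7]. In the setting of Theorem 4, the weak equality check therefore reduces the base by a factor of about 1.5. By Theorem 3, no black-box technique can reduce the worst-case base by more than a further factor of $1+o(1)$.

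### 5.2 TBoxes with Roles

Theorem 2 does not follow from closure under Boolean operations alone. It can fail when the TBox separates the models into parts that no role connects.

**Proposition 2 (roles in the TBox).** *There are a finite signature, a TBox $\mathcal T$ with one role, a proper and complete operator $\rho$, and a constant $\delta<1$ such that, for all large $n$, the set $\rho(\top)$ meets at most $\delta^nN(n)$ classes of length at most $n$.*

*Proof.* Take one role $r$ and the concept names $M$, $A_i$ and $B_{ij}$ for $1\le i,j\le k$. Let $\mathcal T$ consist of
$$M\sqsubseteq\forall r.M,\qquad\neg M\sqsubseteq\forall r.\neg M,\qquad B_{ij}\equiv(M\sqcap A_i)\sqcup(\neg M\sqcap A_j).$$
Obtain $C^+$ from $C$ by substituting $\top$ for $M$ and $A_i$ for $B_{ij}$. Obtain $C^-$ by substituting $\bot$ for $M$ and $A_j$ for $B_{ij}$. In both cases we simplify negated constants, so neither concept is longer than $C$.

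In a model of $\mathcal T$, the concept $C$ agrees with $C^+$ inside $M$ and with $C^-$ outside $M$. Every interpretation of $r,A_1,\dots,A_k$ extends to a model in which $M$ holds everywhere, and to one in which it holds nowhere. So $C\sqsubseteq_{\mathcal T}D$ iff both $C^+\sqsubseteq D^+$ and $C^-\sqsubseteq D^-$ hold with respect to the empty TBox.

Let $\rho(\top)$ consist of all $D\sqsubset_{\mathcal T}\top$ such that $D^+$ or $D^-$ is valid. For every other concept $C$, let $\rho(C)$ consist of all $D\sqsubset_{\mathcal T}C$. This operator is proper. It is complete, because every $D\sqsubset_{\mathcal T}\top$ is subsumed by both $D\sqcup M$ and $D\sqcup\neg M$, and one of these is in $\rho(\top)$.

The number of classes of length at most $n$ met by $\rho(\top)$ is at most twice the number of classes of length at most $n$ over $r,A_1,\dots,A_k$ with the empty TBox. By Theorem 4, its growth rate is $O(\sqrt k)$.

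Now consider the concepts
$$C_1\sqcap\exists r.(C_2\sqcap\dots\sqcap\exists r.C_t),$$
where each $C_x$ has the form $B_{ij}\sqcap B_{i'j'}$ with $i<i'$ and $j<j'$. They have length less than $6t$. Two different ones differ at some level in their $+$ or their $-$ version. The path described by that version of the first concept then fails to satisfy that version of the second. Hence $N(6t)\ge\binom k2^{2t}$, and
$$\liminf_nN(n)^{1/n}\ge\tbinom k2^{1/3}=\Omega(k^{2/3}).$$
Any sufficiently large $k$ gives the claim. ∎

## 6 Related Work

The closest work is that of Lehmann and Hitzler [14,15,16], which analyses which properties a refinement operator can combine. For $\mathcal{ALER}$, Badea and Nienhuys-Cheng [4] give a complete and proper operator and prove a non-finiteness result. These results are qualitative. Corollary 1 replaces infinity by the exact exponential rate. To our knowledge, no matching bounds on branching, pruning or reasoner requests were known for $\mathcal{ALC}$.

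The situation is different in $\mathcal{EL}$, where Lehmann and Haase [13] give an operator that is finite, complete and proper. Kriegel [12] studies the neighbour relation of $\mathcal{EL}$ concepts in detail. Ten Cate, Funk, Jung and Lutz [5] show that a breadth-first search along lower neighbours in $\mathcal{EL}$ is not sample-efficient. They propose bounded fitting as an alternative, and Funk, Jung and Voellmer [9,10] extend it to $\mathcal{ALC}$ and beyond. Bounded fitting reads the data directly, so Theorem 3 does not apply to it.

The concepts $\chi_\tau$ are the familiar characteristic formulas of modal logic and are closely related to Fine's normal forms [6]. Concepts that define a tree correspond to the satisfiable complete formulas of Achilleos [1], who determines the complexity of recognising them. Theorem 2 counts such formulas by length.

Several ingredients of our proofs are classical. Fixing a checksum is the usual way to find a large antichain in a product of partial orders. The two-level construction is modelled on concatenated codes [8]. The adversary in Theorem 3 is Angluin's argument for singletons [2]. It readily gives some exponential lower bound, and Theorem 2 is what makes the base optimal. Finally, the constant $2\ln2-1$ and the idea of comparing read-once formulas with unordered trees come from the count of Boolean functions by Savický and Woods [17]. Theorem 4 adapts that comparison to concepts with roles, where the length tends to infinity over a fixed signature.

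## 7 Conclusions and Further Work

For TBoxes satisfying $(*)$, the lower neighbours of $\top$ have the same exponential growth rate as all $\mathcal{ALC}$ concepts. Every proper and weakly complete operator must therefore branch at this rate, and every black-box learner needs this rate of reasoner requests in the worst case. For the empty TBox and large signatures with few roles, enumeration up to weak equality is already close to optimal. An exponential improvement of the worst-case bound of Theorem 3 thus requires restricting the target concepts or the ABoxes, or inspecting the ABox directly.

Our proof gives no explicit bound on the $o(n)$ terms, and we do not know the value of $\gamma$ for any fixed signature. It also remains to determine the optimal branching rate for TBoxes with roles, which by Proposition 2 can be smaller than the growth rate of all concepts.
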